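# Beyond Approximation: The Exact Limit of Undersmoothing in Deep Nonparametric Cox Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent inference procedures for deep neural networks assume that an enlarged network can be undersmoothed, trading bias for variance at the dimension-free rate suggested by its approximation error. We determine exactly how far any estimator can do this in the nonparametric Cox model with a compositional log relative risk. The dimension-free trade-off is attainable, and optimal, down to an explicit squared bias $n^{-b_*}$. Below that level the optimal variance exponent is discontinuous: every estimator suffers the full curse of dimensionality, even when the covariates have no effect. For a generalized additive model with ten covariates and twice differentiable components, squared bias $n^{-16/19}$ is attainable with variance $n^{-15/19}$, up to logarithms, while any polynomially smaller bias forces a variance above $n^{21/19}$. For Lipschitz components the jump occurs at the minimax rate itself. As a consequence, in high dimension we obtain the minimax risk exponent of subsampled ensembles over all bounded base learners, and the smallest subsample exponent at which an ensemble can be rate optimal.

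## 1 Introduction

Deep neural networks (DNNs) estimate compositions of low-dimensional smooth functions at rates that do not depend on the number of covariates (Schmidt-Hieber, 2020; Kohler and Langer, 2021; Zhong et al., 2022). Inference also requires control of the bias. The classical device is undersmoothing, which accepts a larger variance in return for a bias below the minimax rate. It matters especially for subsampled ensembles, since averaging reduces the variance of a base learner and leaves its bias unchanged.

We study this device in the nonparametric Cox model. The event time of a subject with covariates $\mathbf X\in[0,1]^d$ has hazard
$$\lambda(u\mid \mathbf X)=\lambda_0(u)\exp\{g_0(\mathbf X)\},\tag{1}$$
and the target is the log-hazard ratio
$$\psi(\mathbf x,\mathbf x')=g_0(\mathbf x)-g_0(\mathbf x').$$

Ghosal et al. (2026a) derive Wald intervals for $\psi$ from ensembles of DNNs. They enlarge the network until its approximation error is polynomially below the minimax rate, and they assume, in their Condition 3, that the bias of the trained network follows. Related bias assumptions appear in Wu and Politis (2024), Meng and Li (2025) and Ghosal et al. (2026b). Approximation error, however, is a property of a function class, whereas bias is a property of an estimator. We ask which pairs of bias and variance an estimator can actually have.

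For convex smoothness classes the answer is a single power law, as Low (1995) showed for linear functionals and Derumigny and Schmidt-Hieber (2023) for integrated loss. The latter paper, the closest to ours, also gives lower bounds with phase transitions for sparse vectors. Undersmoothing followed by averaging is well understood for kernel ridge regression and splines (Zhang et al., 2015; Shang and Cheng, 2017). Composition classes are not convex, and Juditsky et al. (2009) showed that the interplay of inner and outer functions slows estimation in the supremum norm. To our knowledge, their bias–variance trade-off has not been determined. Our answer has three parts.

1. **Undersmoothing up to a threshold.** Write the minimax squared error as $n^{-2/(2+p)}$. We construct an estimator with squared bias $n^{-b}$ and variance $n^{-1+bp/2}$, up to logarithms, for $b$ up to an explicit exponent $b_*$, as long as this variance vanishes. No estimator does better. For $t$-variate components of smoothness $\gamma$,
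$$p=\frac t\gamma,\qquad b_*=\frac{4\gamma^2}{4\gamma^2+t\gamma+t}.$$

2. **The curse of dimensionality beyond the threshold.** For the same components and $b>b_*$, the variance is at least $n^{-1+bd/(2\gamma)}$ up to logarithms, and this is attained whenever it vanishes. It is the variance of a $d$-dimensional local polynomial smoother, so the compositional structure no longer helps.

3. **The optimal subsample size.** In high dimension, we find the best risk exponent of ensembles with subsample size $n^\alpha$, over all bounded base learners. Such an ensemble can be rate optimal exactly when $\alpha$ is at least an explicit $\alpha_*$. For Lipschitz components $\alpha_*=1$.

Section 2 defines the model, and Section 3 constructs the estimator. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. All proofs are in the appendix.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2$ on the relevant unit cube. The $L_2$ norms under a law $Q$ and under an empirical measure on $N$ points are $\|\cdot\|_Q$ and $\|\cdot\|_N$. The Hölder norm $\|\cdot\|_{C^\gamma}$ is the sum of the supremum norms of the derivatives up to order $\lceil\gamma\rceil-1$ and the Hölder constants, with exponent $\gamma-\lceil\gamma\rceil+1$, of the highest ones.

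The relation $x\lesssim y$ means $x\le Cy$ for large $n$. The relation $x\lessapprox y$ means $x\le C(\log n)^Cy$, and $\tilde O$ is the corresponding order symbol. Constants depend only on the parameters of the model and on fixed exponents such as $b$. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$.

## 2 Preliminaries

### 2.1 Nonparametric Cox Models and Composition Classes

Let $\mathcal T$ be a finite set of *types* $(\gamma,t)\in[1,\infty)\times\mathbb N$. Let $\mathcal G$ consist of the functions on $[0,1]^d$ computed by a directed acyclic graph with at most $q$ nodes. The inputs of a node are covariates or outputs of earlier nodes. Each node applies one of the following:

- a function on $\mathbb R^t$ with $C^\gamma$ norm at most $K$, for some $(\gamma,t)\in\mathcal T$;
- an affine function with coefficients bounded by $K$.

This is the hierarchical composition model of Kohler and Langer (2021), with affine nodes included. For large $q$ and $K$ it contains the layered class of Schmidt-Hieber (2020) and Ghosal et al. (2026a) with the same types. Its members are bounded by a constant $\bar K$.

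We observe $n$ independent copies of $(T,\Delta,\mathbf X)$, where $T=T_U\wedge T_C$ and $\Delta=\mathbb I(T_U\le T_C)$. Fix a study end $\tau$ and a constant $\kappa_0\in(0,1/5]$.

**Condition 1.** The event time $T_U$ follows (1) with $g_0\in\mathcal G$ and $\kappa_0\le\int_0^\tau\lambda_0\le1/\kappa_0$. The censoring time $T_C\le\tau$ is independent of $T_U$ given $\mathbf X$, and $P(T_C=\tau\mid\mathbf X)\ge\kappa_0$. The density of $\mathbf X$ lies between $\kappa_0$ and $1/\kappa_0$.

Let $\mathcal P$ be the set of laws satisfying Condition 1. The baseline hazard, the censoring law and the covariate density are unknown and need not be smooth. We do not normalize $g_0$, since additive constants do not affect $\psi$.

Define
$$p=\max_{(\gamma,t)\in\mathcal T}\frac t\gamma,\qquad s=\max_{(\gamma,t)\in\mathcal T}\frac{p+(t\vee p)}{2\gamma},\qquad c_{\rm eff}=\frac2{2+p},\qquad b_*=\frac2{2+s}.\tag{2}$$
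The usual minimax rate is $n^{-c_{\rm eff}}$. We have $p/2<s\le p$, so $c_{\rm eff}\le b_*<1$. Moreover, $b_*=c_{\rm eff}$ exactly when some type has $\gamma=1$.

Let $\gamma_{\min}$ be the least smoothness in $\mathcal T$, and let $\gamma_*$ be the least smoothness among the types attaining $s$. These agree if all types share their smoothness, or if all share their input dimension.

### 2.2 Bias and Variance

An estimator $\hat\psi$ is a possibly randomized function of the data with values in $L_2([0,1]^{2d})$. Put
$$\mathrm{Bias}^2(\hat\psi)=\sup_{P\in\mathcal P}\|\mathbb E_P\hat\psi-\psi\|^2,\qquad \mathrm{Var}(\hat\psi)=\sup_{P\in\mathcal P}\mathbb E_P\|\hat\psi-\mathbb E_P\hat\psi\|^2 .$$
A pair $(b,v)$ is *attainable* if some sequence of estimators has $\mathrm{Bias}^2\le n^{-b+o(1)}$ and $\mathrm{Var}\le n^{-v+o(1)}$.

One may restrict to estimators of the form $\hat g(\mathbf x)-\hat g(\mathbf x')$, because orthogonal projection onto such functions increases neither quantity. Uniform pointwise bounds imply integrated ones, so our lower bounds also apply to pointwise requirements.

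## 3 Undersmoothing via an Honest Tangent-Feature Learner

The estimator learns a linear model on one part of the data and fits it on the rest, as honest forests do (Wager and Athey, 2018). The difficulty is to select the model so accurately that its misspecification is far below the error of fitting it. We use three ingredients.

The first is the usual pairwise conditioning, which removes the baseline hazard. Call two subjects *comparable* if their observed times differ and the earlier one is an event. For such a pair, let $\mathbf W=(\mathbf X,\mathbf X')$. Let $Y=1$ if the first subject fails first, and $Y=-1$ otherwise.

**Lemma 1.** Given its covariates, a pair is comparable with probability at least a constant $\pi_0>0$. Given comparability, the law $Q$ of $\mathbf W$ has a density between $c_0=\kappa_0^2\pi_0$ and $1/c_0$, and
$$\mathbb E(Y\mid\mathbf W)=\rho(\mathbf W),\qquad \rho=\tanh(\psi/2).$$

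Thus $|\rho|\le\rho_0:=\tanh\bar K<1$. Put $\rho_1=(1+\rho_0)/2$.

The second ingredient is a dictionary of feature maps. The features are derivatives of a coarse composition with respect to its fine-scale coefficients. Large blocks of features need only a very coarse composition, so there are few ways to choose them.

**Lemma 2.** Let $\epsilon=n^{-b/2}$. There is a finite set $\mathfrak D$ of vector-valued maps $\Phi$ on $[0,1]^{2d}$, each divided into $O(\log n)$ ordered blocks $\Phi_1,\Phi_2,\ldots$, with the following properties.

(a) Every $\Phi$ has dimension $\tilde O(\epsilon^{-p})$ and satisfies $\sup_{\mathbf w}|\Phi(\mathbf w)|^2\lessapprox1\vee\epsilon^{2-p}$.

(b) Let $\mathcal N(D)$ count the distinct initial segments $(\Phi_1,\ldots,\Phi_j)$ whose last block has $D$ coordinates. Then
$$\log|\mathfrak D|\lessapprox\epsilon^{-s},\qquad \log\mathcal N(D)\lessapprox\epsilon^{-s}\wedge(\epsilon^{-2s}/D).$$

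(c) For each $g_0\in\mathcal G$ there are $\Phi\in\mathfrak D$ and $\theta$ with $|\theta|\lessapprox1$ and $\|\rho-\theta^\top\Phi\|_\infty\lessapprox\epsilon$.

The third ingredient removes the unknown noise variances from the selection criterion. It adapts the Hadamard-square correction of Rao (1970).

**Lemma 3.** Let $R$ be symmetric, with $0\preceq R\preceq I$ and all $R_{ii}\ge0.9$. There is a unique diagonal matrix $\Lambda$ such that every diagonal entry of $A(R)=R+R\Lambda R$ equals 2. Moreover, for an absolute constant $C$ and any two such matrices,
$$R\preceq A(R)\preceq3R,\qquad \|A(R)-A(R')\|_F\le C\|R-R'\|_F .$$

For a feature map $\Phi$ with design matrix $\boldsymbol\Phi$ and a penalty $\mu>0$, let $R_\Phi=(I+\boldsymbol\Phi\boldsymbol\Phi^\top/\mu)^{-1}$. Then
$$\mathbf y^\top R_\Phi\mathbf y=\min_\theta\{|\mathbf y-\boldsymbol\Phi\theta|^2+\mu|\theta|^2\}.\tag{3}$$

> **Algorithm 1: Honest tangent-feature regression**
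>
> 1. **Input.** The data and an exponent $b$. Put $\epsilon=n^{-b/2}$, $m=\lceil\log^2n\rceil$, $N=\lfloor\pi_0n/\{4(m+1)\}\rfloor$ and $\mu=N\epsilon^2$.
> 2. **Pairing.** Form disjoint pairs of subjects. From the comparable pairs, form batches $0,\ldots,m$ of size $N$. If there are too few, return 0.
> 3. **Screening.** Let $e(u)=(|u|-1)_+$. Using batch 0, retain $\Phi\in\mathfrak D$ if, for all $|\theta|\le\exp(\sqrt{\log n})$,
> $$c_0\|e(\theta^\top\Phi)\|^2\le2\|e(\theta^\top\Phi)\|_N^2+\epsilon^2 .$$
> 4. **Selection.** Using batch 0, let $\hat\Phi$ minimize $\mathbf Y^\top A(R_\Phi)\mathbf Y$ among the retained maps. If none is retained, choose any map.
> 5. **Refitting.** On each batch $k\ge1$, fit ridge regression with features $\hat\Phi$ and penalty $\mu$. Clip the fit to $[-\rho_1,\rho_1]$ and call it $\hat\rho_k$.
> 6. **Link inversion.** Return
> $$\hat\psi=2\sum_{j\le m,\ j\text{ odd}}\frac{\hat\rho_1\cdots\hat\rho_j}{j}.\tag{4}$$

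Formula (4) is the series for $2\,\mathrm{artanh}\,\rho$, with each power replaced by a product of independent estimates. This is a standard way to avoid plug-in bias (see Nemirovski, 2000).

## 4 Theoretical Results

**Theorem 1 (Attainable bias and variance).** Assume Condition 1.

(i) If $c_{\rm eff}\le b\le b_*$ and $bp<2$, then Algorithm 1 satisfies
$$\mathrm{Bias}^2\lessapprox n^{-b},\qquad\mathrm{Var}\lessapprox n^{-1+bp/2}.$$

(ii) If $2\gamma_{\min}/(2\gamma_{\min}+d)\le b<2\gamma_{\min}/d$, then an estimator based on local polynomials satisfies
$$\mathrm{Bias}^2\lesssim n^{-b},\qquad \mathrm{Var}\lessapprox n^{-1+bd/(2\gamma_{\min})}.$$

Both estimators are bounded by a constant $F_0$.

The lower bounds need a class with room for one genuine composition.

**Condition 2.** We have $q\ge4$, $K\ge1$, and $d>2t$ for every $(\gamma,t)\in\mathcal T$.

**Theorem 2 (Unavoidable variance).** Assume Conditions 1 and 2, and let $b\ge c_{\rm eff}$. For all large $n$, every estimator with $\mathrm{Bias}^2\le n^{-b}$ satisfies the following.

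(i) $\mathrm{Var}\gtrsim n^{-1+bp/2}$.

(ii) If $b>b_*$, then at a fixed law $P_0\in\mathcal P$ with $g_0\equiv0$,
$$\mathbb E_{P_0}\|\hat\psi-\mathbb E_{P_0}\hat\psi\|^2\gtrsim n^{-1+bd/(2\gamma_*)}(\log n)^{-d/\gamma_*}.$$

The proof uses only functions of the form
$$G(x_1,\ldots,x_{t-1},\ \mathbf a^\top\mathbf x+h_1+h_2),\tag{5}$$
where $G,h_1,h_2$ have types in $\mathcal T$, and $h_1,h_2$ act directly on covariates. The inner functions scramble the phase of a rapidly oscillating $G$, which hides the direction $\mathbf a$. An estimator with small bias must then respond to every direction at once, and it collects noise from all of them. All results below hold for any subclass of $\mathcal G$ that contains the functions (5).

Combining the two theorems gives the main result.

**Theorem 3 (The bias–variance frontier).** Assume Conditions 1 and 2. Let $b>c_{\rm eff}$ and $v>0$.

(i) For $b\le b_*$, the pair $(b,v)$ is attainable if and only if $v\le1-bp/2$.

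(ii) For $b>b_*$, the pair is attainable only if $v\le1-bd/(2\gamma_*)$. This condition is also sufficient when $\gamma_*=\gamma_{\min}$.

In particular, if $d\ge\gamma_*(2+s)$, then no pair with $b>b_*$ and $v>0$ is attainable.

Condition 2 gives $d/\gamma_*>2s>p$, so the bound in (ii) lies strictly below the line in (i) at $b_*$. The size of the jump grows linearly with $d$.

We next apply this to the calibration of Ghosal et al. (2026a). They enlarge the network by a factor $n^\delta$. Up to logarithms, they work with mean squared error $n^{-(c_{\rm eff}-\delta)}$ and squared bias $n^{-(1-\xi)b_\delta}$, where $b_\delta=c_{\rm eff}+2\delta/p$ and $\xi$ is small.

**Corollary 1.** Assume Conditions 1 and 2, and let $0<\delta<c_{\rm eff}$. The pair $(b_\delta,c_{\rm eff}-\delta)$ is attainable if and only if
$$\delta\le\delta_*:=\frac{p(p-s)}{(2+p)(2+s)}.$$
For $\delta>\delta_*$, the pair $((1-\xi)b_\delta,c_{\rm eff}-\delta)$ is unattainable for all sufficiently small $\xi\ge0$. If a type attaining $p$ has $t\le8$, then $\delta_*\le c_{\rm eff}(1-c_{\rm eff})/(2-c_{\rm eff})$.

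Their normal limit theorem requires $\delta>c_{\rm eff}(1-c_{\rm eff})/(2-c_{\rm eff})$. For components with at most eight inputs, that entire range lies beyond the jump. Their theorem is conditional and is not contradicted. For small $\xi$, however, no training algorithm can deliver those two bounds uniformly over the class.

Finally, consider ensembles. A base learner is any estimator from $r$ observations that is bounded by a constant $F\ge F_0$. The ensemble $\hat\psi_B$ averages its fits on $B\ge n/r$ subsamples of size $r$. The subsamples are drawn independently and uniformly, each in random order.

**Theorem 4 (Minimax risk of subsampled ensembles).** Assume Conditions 1 and 2 and $d\ge\gamma_*(2+s)$. Let $r=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$. Then
$$\inf_{\text{base learners}}\ \sup_{P\in\mathcal P}\ \mathbb E_P\|\hat\psi_B-\psi\|^2=n^{-\min\{c_{\rm eff},\ \alpha b_*,\ 2\alpha/p\}+o(1)}.$$
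Hence an ensemble can attain the minimax exponent if and only if
$$\alpha\ge\alpha_*:=\frac{(2+s)\vee p}{2+p}.$$

If some type is only Lipschitz, this risk is $r^{-c_{\rm eff}+o(1)}$. The best ensemble then has the same rate as a single fit on $r$ observations, however large $B$ is.

## 5 Examples

The table evaluates the exponents. The dimension requirements hold for $d\ge7$ in every row.

| Components | $p$ | $s$ | $c_{\rm eff}$ | $b_*$ | $\alpha_*$ |
|---|---|---|---|---|---|
| $\gamma=2$, $t=1$ | $1/2$ | $3/8$ | $4/5$ | $16/19$ | $19/20$ |
| $\gamma=2$, $t\le3$ | $3/2$ | $9/8$ | $4/7$ | $16/25$ | $25/28$ |
| $\gamma=1$, $t=2$ | $2$ | $2$ | $1/2$ | $1/2$ | $1$ |

In the first row, the functions (5) are generalized additive models $G\{\sum_jg_j(x_j)\}$ with unknown link (Horowitz and Mammen, 2007). The jump therefore already occurs in that classical model. With $d=10$, the variance is $n^{-15/19+o(1)}$ at $b=16/19$, and it exceeds $n^{21/19}$ for every larger $b$.

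## 6 Conclusion

Compositional structure permits dimension-free undersmoothing only down to squared bias $n^{-b_*}$. A larger network keeps improving the approximation, but no estimator can turn this into smaller bias without paying for all $d$ covariates.

The results have three limitations. They are uniform statements, so they do not exclude smaller bias at a particular $g_0$. Algorithm 1 searches a large dictionary, and we do not show that gradient training attains the frontier. Finally, when $\gamma_*>\gamma_{\min}$ and $d<\gamma_*(2+s)$, we locate the jump exactly, but our two bounds beyond it do not match.

## Appendix A: Upper Bounds

### A.1 Proof of Lemma 1

Conditional independence of censoring gives
$$P(\Delta=1,T<T'\mid\mathbf x,\mathbf x')=e^{g_0(\mathbf x)}\int_0^\tau\lambda_0(u)P(T>u\mid\mathbf x)P(T>u\mid\mathbf x')\,du .$$
The integral is symmetric in $(\mathbf x,\mathbf x')$. Hence the odds of $Y=1$ are $e^\psi$, and the mean of $Y$ is $\tanh(\psi/2)$.

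Almost surely, a pair is comparable if both censoring times equal $\tau$ and the first subject fails before $\tau$. This has probability at least $\pi_0=\kappa_0^2\{1-\exp(-\kappa_0e^{-\bar K})\}$. The density bounds follow from Bayes' formula. ∎

### A.2 Proof of Lemma 2

The function $\rho$ is computed by two copies of the graph of $g_0$, followed by the node $\tanh\{(y-y')/2\}$. All inputs lie in a fixed cube, so we may multiply each node function by a smooth cutoff. Assign to the affine nodes and the last node a smoothness so large that $p$ and $s$ are unchanged. There are finitely many graphs and assignments of types $(\gamma_\nu,t_\nu)$ to nodes $\nu$.

*Step 1: wavelet levels.* Expand each node function in compactly supported, sufficiently smooth wavelets, normalized in the supremum norm (Meyer, 1992). Level $j\ge0$ is
$$g_{\nu j}=\sum_kc_{\nu jk}\varphi_{\nu jk},\qquad |c_{\nu jk}|\lesssim2^{-j\gamma_\nu}.$$
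Call $D=2^{jt_\nu}$ the *size* of the level. It has $O(D)$ terms. Their supports have bounded overlap, and their derivatives of order $i\le2$ are $O(2^{ij})$.

Discard the levels with $2^{-j\gamma_\nu}<\epsilon$. Round the remaining coefficients toward zero to multiples of $\epsilon$. The original nodes are Lipschitz, so this changes $\rho$ by $\tilde O(\epsilon)$. In the rest of this proof, $g_\nu$ and $\rho$ refer to the rounded graph. Each node now has $O(\log n)$ levels, with sizes $D\le\epsilon^{-t_\nu/\gamma_\nu}\le\epsilon^{-p}$.

Put $\Gamma=\epsilon^{1-2s/p}$ and $\ell_0=\epsilon^{-s}$, so that $\Gamma\ell_0^{-2/p}=\epsilon$. A level of size $D$ satisfies
$$\|g_{\nu j}\|_\infty\lesssim D^{-1/p},\qquad\|\nabla g_{\nu j}\|_\infty\lesssim D^{-(\gamma_\nu-1)/t_\nu}\le\Gamma D^{-1/p}.\tag{6}$$
The last inequality compares two powers of $D$, so it suffices to check the endpoints. At $D=1$ it says $2s\ge p$. At $D=\epsilon^{-t_\nu/\gamma_\nu}$ it says $2s\ge(p+t_\nu)/\gamma_\nu$. Both hold by (2).

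Summing over levels gives $\|\nabla g_\nu\|_\infty\lessapprox1$ and
$$|\nabla g_\nu(\mathbf u)-\nabla g_\nu(\mathbf u')|\lesssim\sum_j2^{-j(\gamma_\nu-1)}(1\wedge2^j|\mathbf u-\mathbf u'|)\lessapprox|\mathbf u-\mathbf u'|^{(\gamma_\nu-1)\wedge1}.$$
By (2), $s(\gamma_\nu\wedge2)\ge p$. This gives $\ell^{-\{(\gamma_\nu-1)\wedge1\}/p}\le\Gamma\ell^{-1/p}$ for $1\le\ell\le\ell_0$. For such $\ell$,
$$|\mathbf u-\mathbf u'|\lessapprox\ell^{-1/p}\quad\Longrightarrow\quad|\nabla g_\nu(\mathbf u)-\nabla g_\nu(\mathbf u')|\lessapprox\Gamma\ell^{-1/p}.\tag{7}$$

*Step 2: coarse graphs.* For $1\le\ell\le\ell_0$, the *budget-$\ell$ graph* keeps only the levels of size at most $\ell$. We mark its quantities with a superscript $\ell$. There are $\exp\{\tilde O(\ell)\}$ such graphs, and each determines those of smaller budget. By (6),
$$\|g_\nu-g_\nu^\ell\|_\infty\lessapprox\ell^{-1/p},\qquad\|\nabla(g_\nu-g_\nu^\ell)\|_\infty\lessapprox\Gamma\ell^{-1/p}.\tag{8}$$

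Let $\mathbf u_\nu(\mathbf w)$ be the input to node $\nu$. Let $J_\nu(\mathbf w)$ be the derivative of the final output with respect to the output of $\nu$. It is a sum, over paths, of products of partial derivatives of later nodes. Induction along the graph, using (7) and (8), gives uniformly in $\mathbf w$
$$|\mathbf u_\nu-\mathbf u_\nu^\ell|\lessapprox\ell^{-1/p},\qquad|J_\nu-J_\nu^\ell|\lessapprox\Gamma\ell^{-1/p},\qquad|J_\nu|+|J_\nu^\ell|\lessapprox1.\tag{9}$$

*Step 3: linearization.* By (7)–(9),
$$g_\nu(\mathbf u_\nu)-g_\nu^\ell(\mathbf u_\nu^\ell)=\nabla g_\nu(\mathbf u_\nu)^\top(\mathbf u_\nu-\mathbf u_\nu^\ell)+(g_\nu-g_\nu^\ell)(\mathbf u_\nu)+\tilde O(\Gamma\ell^{-2/p}).$$
Solving this linear recursion with $\ell=\ell_0$ yields
$$\rho=\rho^{\ell_0}+\sum_{(\nu,j):\,D>\ell_0}J_\nu\,g_{\nu j}(\mathbf u_\nu)+\tilde O(\epsilon).$$
For a term of size $D$, take $\ell=\ell_0^2/D$. This lies in $[1,\ell_0]$, since $\ell_0<D\le\epsilon^{-p}\le\ell_0^2$. By (6) and (9), replacing $(J_\nu,\mathbf u_\nu)$ by $(J_\nu^\ell,\mathbf u_\nu^\ell)$ changes the term by $\tilde O\{\Gamma(D\ell)^{-1/p}\}=\tilde O(\epsilon)$.

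*Step 4: the dictionary.* To each such term attach the block
$$\big(D^{1/2-1/p}J_\nu^\ell\,\varphi_{\nu jk}(\mathbf u_\nu^\ell)\big)_k,\qquad\text{with coefficients }\big(D^{1/p-1/2}c_{\nu jk}\big)_k .$$
The coefficient vector has norm $O(1)$. At every point, the block has squared norm $\tilde O(D^{1-2/p})$, and $D^{1-2/p}\le1\vee\epsilon^{2-p}$.

Order the blocks by decreasing size, breaking ties by a fixed rule. Append the single feature $\rho^{\ell_0}$, with coefficient 1. Let $\mathfrak D$ collect all maps so obtained. This proves (a) and (c).

A whole map is determined by its budget-$\ell_0$ graph. An initial segment ending in a level of size $D$ is determined by its length and its budget-$(\ell_0^2/D)$ graph. This proves (b). ∎

### A.3 Proof of Lemma 3

Let $S=(R_{ij}^2)$, and let $\boldsymbol\lambda$ be the diagonal of $\Lambda$. The requirement is $S\boldsymbol\lambda=2\cdot\mathbf 1-\operatorname{diag}R$.

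Since $R^2\preceq R$, we have $\sum_{j\ne i}R_{ij}^2\le R_{ii}-R_{ii}^2\le0.09$. Also $1-R_{ii}^2\le0.19$. Thus the symmetric matrix $I-S$ has absolute row sums at most $0.3$. It follows that $S^{-1}$ exists and has norm at most $10/7$ on both $\ell_\infty$ and $\ell_2$.

From $S(\boldsymbol\lambda-\mathbf 1)=(\mathbf 1-\operatorname{diag}R)+(I-S)\mathbf 1$ we obtain $|\boldsymbol\lambda-\mathbf 1|_\infty\le4/7$. Hence $0\preceq R\Lambda R\preceq2R^2\preceq2R$.

For a second matrix $R'$,
$$S(\boldsymbol\lambda-\boldsymbol\lambda')=\operatorname{diag}(R'-R+R'\Lambda'R'-R\Lambda'R).$$
The right side has Euclidean norm at most $5\|R-R'\|_F$. So $\|\Lambda-\Lambda'\|_F\le8\|R-R'\|_F$, and the Lipschitz bound follows. ∎

### A.4 Accuracy of the selected features

Under the hypotheses of Theorem 1(i), there is $\iota>0$ such that, for large $n$,
$$\sup_{\Phi,\mathbf w}|\Phi(\mathbf w)|^2/\mu\le n^{-\iota},\qquad\epsilon^{-s}\lessapprox\mu.\tag{10}$$
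The first bound uses Lemma 2(a), $b<1$ and $bp<2$. The second is exactly the condition $b\le b_*$. Since $I-R_\Phi\preceq\boldsymbol\Phi\boldsymbol\Phi^\top/\mu$, Lemma 3 applies to every map and every initial segment.

We use two published inequalities.

- **Hanson–Wright** (Rudelson and Vershynin, 2013). Let $\boldsymbol\zeta$ have independent centered coordinates bounded by 2, and let $E$ be a fixed matrix with zero diagonal. With probability at least $1-2e^{-u}$,
$$|\boldsymbol\zeta^\top E\boldsymbol\zeta|\le C(\|E\|_F\sqrt u+\|E\|_{\rm op}u).$$

- **Norm comparison** (Srebro et al., 2010, Theorem 1, for squared loss). Let $\mathcal F$ be a class bounded by $U$. Put $\mathfrak R=\sup_{\mathbf w_1,\ldots,\mathbf w_N}\mathbb E\sup_{f\in\mathcal F}|N^{-1}\sum_i\sigma_if(\mathbf w_i)|$, with independent random signs $\sigma_i$. For $u\ge\log N$, with probability at least $1-e^{-u}$, all $f\in\mathcal F$ satisfy
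$$\|f\|_Q^2\le2\|f\|_N^2+C(\mathfrak R^2\log^3N+U^2u/N).\tag{11}$$

**Lemma 4.** With probability $1-O(1/n)$, there is $\theta$ such that $\|\rho-\theta^\top\hat\Phi\|_Q^2+\epsilon^2|\theta|^2\lessapprox\epsilon^2$.

*Proof. Step 1: a good map is retained.* Let $\Phi^*$ be the map in Lemma 2(c), and put $\Theta=\exp(\sqrt{\log n})$. Apply (11), with $u=\log n$, to the class $\{e(\theta^\top\Phi^*):|\theta|\le\Theta\}$. By the contraction inequality and (10), both $\mathfrak R^2$ and $U^2/N$ are $O(\Theta^2n^{-\iota}\epsilon^2)$. The remainder in (11) is therefore $o(\epsilon^2)$. So $\Phi^*$ is retained with probability at least $1-1/n$.

*Step 2: the criterion concentrates.* Condition on the design of batch 0. Put $\mathbf y=(\rho(\mathbf W_i))_i$, $\boldsymbol\zeta=\mathbf Y-\mathbf y$ and $A=A(R_\Phi)$. Then
$$\mathbf Y^\top A\mathbf Y-2|\boldsymbol\zeta|^2=\mathbf y^\top A\mathbf y+2\mathbf y^\top A\boldsymbol\zeta+\boldsymbol\zeta^\top(A-2I)\boldsymbol\zeta.\tag{12}$$
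Let $R_j$ be the matrix built from the first $j$ blocks, with $R_0=I$. Since $A(I)=2I$,
$$A-2I=\sum_jE_j,\qquad E_j=A(R_j)-A(R_{j-1}).$$
Suppose block $j$ has $D$ coordinates. Then $R_{j-1}-R_j$ has rank at most $D$ and operator norm at most 1. By Lemma 3, $E_j$ has zero diagonal, $\|E_j\|_F\lesssim\sqrt D$ and $\|E_j\|_{\rm op}\le3$.

For each $D$ there are at most $\mathcal N(D)$ such matrices, and at most $n$ values of $D$ occur. Apply Hanson–Wright with $u=\log\{n^2\mathcal N(D)\}$. Lemma 2(b) and $D\lessapprox\epsilon^{-2s}$ give $\sqrt{Du}+u\lessapprox\epsilon^{-s}\lessapprox\mu$. Summing over blocks shows that, with probability $1-O(1/n)$, the last term of (12) is $\tilde O(\mu)$ for all $\Phi$.

We also have $|A\mathbf y|^2\le3\mathbf y^\top A\mathbf y$. Hoeffding's inequality and a union bound over $\mathfrak D$ give, with probability $1-O(1/n)$,
$$2|\mathbf y^\top A\boldsymbol\zeta|\le\tfrac12\mathbf y^\top A\mathbf y+\tilde O(\mu)\quad\text{for all }\Phi.$$
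By (3) and Lemma 2(c), $\mathbf y^\top A(R_{\Phi^*})\mathbf y\le3\mathbf y^\top R_{\Phi^*}\mathbf y\lessapprox\mu$. Comparing (12) at $\hat\Phi$ and $\Phi^*$ now gives $\mathbf y^\top R_{\hat\Phi}\mathbf y\lessapprox\mu$. By (3), some $f=\theta^\top\hat\Phi$ satisfies
$$\|f-\rho\|_N\lessapprox\epsilon,\qquad|\theta|\lessapprox1.$$
In particular, $|\theta|\le\Theta$ for large $n$.

*Step 3: passage to the population.* Let $f^c$ be $f$ clipped to $[-1,1]$. Since $|\rho|\le1$,
$$|f-\rho|=|f^c-\rho|+e(f).$$
Both terms therefore have empirical norm $\tilde O(\epsilon)$. The screening rule gives $\|e(f)\|_Q\lessapprox\epsilon$.

For the first term, apply (11) to each class $\{(\theta^\top\Phi)^c-\rho:|\theta|\le\Theta\}$, with $U=2$ and $u=\log(n|\mathfrak D|)$. Here $\mathfrak R^2\lesssim\epsilon^2$ and $u/N\lessapprox\epsilon^2$. A union bound over $\mathfrak D$ gives $\|f^c-\rho\|_Q\lessapprox\epsilon$ outside a further event of probability at most $1/n$. ∎

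### A.5 Inverting the link

**Lemma 5.** Fix $\mathbf w$ and write $\rho=\rho(\mathbf w)$, $\psi=\psi(\mathbf w)$. Let $\tilde\rho=\sum_il_iY_i$, where the weights depend only on the design and $\sum_il_i^2\le n^{-\iota}$. Put $\bar\rho=\sum_il_i\rho(\mathbf W_i)$. Form (4) from $m$ independent copies of $\tilde\rho$, each clipped to $[-\rho_1,\rho_1]$. Then $|\hat\psi|\le F_0:=2\,\mathrm{artanh}\,\rho_1$ and, up to negligible terms,
$$(\mathbb E\hat\psi-\psi)^2\lesssim\mathbb E(\bar\rho-\rho)^2,\qquad\mathbb E(\hat\psi-\psi)^2\lesssim\mathbb E(\bar\rho-\rho)^2+\mathbb E\sum_il_i^2 .$$

*Proof.* Let $\hat\rho$ be the clipped estimate, and put $\eta=(\rho_1-\rho_0)/2$. Condition on the design. If $|\bar\rho-\rho|\le\eta$, clipping requires $|\tilde\rho-\bar\rho|>\eta$, so by Hoeffding's inequality it changes the conditional mean negligibly. Otherwise $|\hat\rho-\rho|\le2\le2|\bar\rho-\rho|/\eta$. Hence $|\mathbb E\hat\rho-\rho|\lesssim\mathbb E|\bar\rho-\rho|$, up to a negligible term. Clipping cannot increase the error, so $\mathbb E(\hat\rho-\rho)^2\le\mathbb E(\bar\rho-\rho)^2+\mathbb E\sum_il_i^2$.

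The polynomial (4) is multilinear, so its mean is its value at $(\mathbb E\hat\rho,\ldots,\mathbb E\hat\rho)$. Its value at $(\rho,\ldots,\rho)$ is $\psi+O(\rho_0^m)$. On $[-\rho_1,\rho_1]^m$, its $k$th partial derivative is bounded by $2\sum_{j\ge k}\rho_1^{j-1}/j$. These bounds sum to at most $2/(1-\rho_1)$. The mean value theorem and Minkowski's inequality finish the proof. ∎

### A.6 Proof of Theorem 1

*Part (i).* The probability of too few comparable pairs is negligible. Given which pairs are comparable, those pairs are independent with the law in Lemma 1. Condition on batch 0, and suppose that the conclusion of Lemma 4 holds.

The ridge fit on a new batch has weights $\mathbf l(\mathbf w)=\hat{\boldsymbol\Phi}(\hat{\boldsymbol\Phi}^\top\hat{\boldsymbol\Phi}+\mu I)^{-1}\hat\Phi(\mathbf w)$. They satisfy $|\mathbf l(\mathbf w)|^2\le|\hat\Phi(\mathbf w)|^2/\mu\le n^{-\iota}$.

We use a leave-one-out argument in the style of Forster and Warmuth (2002). Add an independent point from $Q$, and form $R=R_{\hat\Phi}$ and $\mathbf y=(\rho(\mathbf W_i))_i$ on all $N+1$ points. By block inversion, the weights for predicting point $i$ from the others are $-R_{ik}/R_{ii}$, $k\ne i$. The noiseless residual is thus $(R\mathbf y)_i/R_{ii}$. Exchangeability, $R_{ii}\ge0.9$, $R^2\preceq R$ and (3) give
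$$\mathbb E\|\bar\rho-\rho\|_Q^2\le\frac{2\,\mathbb E\,\mathbf y^\top R\mathbf y}{N+1}\le2\{\|\rho-\theta^\top\hat\Phi\|_Q^2+\epsilon^2|\theta|^2\}\lessapprox\epsilon^2,$$
$$\mathbb E\int|\mathbf l|^2dQ\le\frac{2\,\mathbb E\|I-R\|_F^2}{N+1}\le\frac{2\dim\hat\Phi}N\lessapprox\frac{\epsilon^{-p}}n .$$

Integrate Lemma 5 over $\mathbf w$, using the density bounds on $Q$. The conditional squared bias is $\tilde O(\epsilon^2)$, and the conditional risk is $\tilde O(\epsilon^2+\epsilon^{-p}/n)$.

Now average over batch 0, using Jensen's inequality for the bias. The exceptional event in Lemma 4 contributes $O(1/n)=O(\epsilon^2)$, because $\hat\psi$ is bounded. Finally, $b\ge c_{\rm eff}$ gives $\epsilon^2\le\epsilon^{-p}/n=n^{-1+bp/2}$.

*Part (ii).* Write $\gamma=\gamma_{\min}$. Since $\gamma\ge1$, the chain rule bounds $\|\rho\|_{C^\gamma}$ uniformly. Partition $[0,1]^d$ into cubes of side $h\asymp n^{-b/(2\gamma)}$. Then $nh^d$ grows polynomially.

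Fix two cubes $C,C'$. Match, in order of index, the subjects in the first half of the sample who fall in $C$ with those in the second half who fall in $C'$. Except with negligible probability, the comparable pairs fill $m$ batches of a fixed size $N\asymp nh^d/m$. Otherwise return 0 on $C\times C'$. Given the cube memberships and the comparability indicators, these pairs are independent, with a common covariate density of order $h^{-2d}$ on $C\times C'$.

On each batch, fit a polynomial of degree $\lceil\gamma\rceil-1$ by least squares, in coordinates rescaled to the unit cube. The population Gram matrix has eigenvalues at least a constant $c>0$. Set the fit to zero if the empirical Gram matrix has an eigenvalue below $c/2$, which has negligible probability. Otherwise the weights are $O(1/N)$ and reproduce polynomials, so $|\bar\rho-\rho|\lesssim h^\gamma$.

Combine the clipped fits by (4). At every point, Lemma 5 gives squared bias $O(h^{2\gamma})$ and risk $O(h^{2\gamma}+1/N)$. By the lower restriction on $b$, this risk is $\tilde O(n^{-1+bd/(2\gamma)})$. ∎

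## Appendix B: Lower Bounds

We combine change-of-expectation inequalities, as in Derumigny and Schmidt-Hieber (2023), with the second-moment method for mixtures (Ingster and Suslina, 2003). Throughout this appendix, $\epsilon=3n^{-b/2}$. The estimator has $\mathrm{Bias}\le\epsilon/3$, and we may assume that the variance to be bounded is finite.

### B.1 A submodel with linear likelihood

For $\|f\|_\infty\le1/2$, define $P_f$ as follows. The covariates are uniform. On $[0,\tau)$ the event hazard is $(1+f)/\tau$ and the censoring hazard is $(1-f)/\tau$. Survivors are censored at $\tau$.

Then $P_f\in\mathcal P$ whenever $g_0=\log(1+f)\in\mathcal G$. To check membership we use $\|\log(1+f)\|_{C^\gamma}\lesssim\|f\|_{C^\gamma}$, which holds for $\|f\|_{C^\gamma}\le1/2$.

The total hazard does not depend on $f$, so
$$\frac{dP_f}{dP_0}=1+Zf(\mathbf X),\qquad Z=(2\Delta-1)\mathbb I(T<\tau).$$
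Under $P_0$, the variable $Z$ is centered and independent of $\mathbf X$, with variance $\vartheta=1-e^{-2}$. The likelihood ratios $L_f$ of the whole sample therefore satisfy
$$\mathbb E_0L_fL_{f'}=(1+\vartheta\langle f,f'\rangle)^n.\tag{13}$$

Let $\tilde f(\mathbf x,\mathbf x')=f(\mathbf x)-f(\mathbf x')$. If $\int f=0$, then $\langle\tilde f,\tilde f'\rangle=2\langle f,f'\rangle$. The function $\log(1+u)$ has slope at least $2/3$ on $[-1/2,1/2]$, so $\langle\psi,\tilde f\rangle\ge\frac23\|\tilde f\|^2$ under $P_f$. Hence, if $P_f\in\mathcal P$, $\int f=0$ and $\|f\|=\epsilon$, the bias bound gives
$$\langle\mathbb E_f\hat\psi,\tilde f\rangle\ge\tfrac43\epsilon^2-\tfrac{\sqrt2}3\epsilon^2\ge\tfrac23\epsilon^2.\tag{14}$$

### B.2 Proof of Theorem 2(i)

Let $(\gamma,t)$ attain $p$. Take $\varphi\in C_c^\infty((0,1)^t)$ with $\int\varphi=0$ and $\|\varphi\|=1$. For $M=\lfloor c\epsilon^{-1/\gamma}\rfloor$ and $k\in\{0,\ldots,M-1\}^t$, put
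$$e_k(\mathbf x)=M^{t/2}\varphi\{M(x_1,\ldots,x_t)-k\},\qquad f_\sigma=\epsilon M^{-t/2}\sum_k\sigma_ke_k,\qquad\sigma_k=\pm1 .$$
For a small constant $c$, all these laws belong to $\mathcal P$.

Let $\sigma^k$ be $\sigma$ with its $k$th sign reversed. The $\chi^2$ divergence between the two sample laws is at most
$$(1+8\epsilon^2M^{-t})^n-1\lesssim n\epsilon^2M^{-t},$$
because $n\epsilon^2M^{-t}\lesssim1$ when $b\ge c_{\rm eff}$. With $\hat\psi_k=\langle\hat\psi,\tilde e_k\rangle$, Cauchy–Schwarz gives
$$|\mathbb E_\sigma\hat\psi_k-\mathbb E_{\sigma^k}\hat\psi_k|^2\lesssim n\epsilon^2M^{-t}\operatorname{Var}_\sigma\hat\psi_k .$$
Bessel's inequality gives $\sum_k\operatorname{Var}_\sigma\hat\psi_k\le2\,\mathrm{Var}(\hat\psi)$. Averaging (14) over all $\sigma$,
$$\epsilon^2\lesssim\epsilon M^{-t/2}\operatorname{ave}_\sigma\sum_k|\mathbb E_\sigma\hat\psi_k-\mathbb E_{\sigma^k}\hat\psi_k|\lesssim\epsilon\{n\epsilon^2M^{-t}\,\mathrm{Var}(\hat\psi)\}^{1/2}.$$
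Thus $\mathrm{Var}(\hat\psi)\gtrsim M^t/n\asymp n^{-1+bp/2}$. ∎

### B.3 Random phases

Now let $(\gamma,t)$ attain $s$, with $\gamma=\gamma_*$. Let $(\gamma_1,t_1)$ attain $p$. Put
$$M=\lfloor(\epsilon\log n)^{-1/\gamma}\rfloor,\qquad H=\lfloor(M/\log^2n)^{1/\gamma_1}\rfloor .$$
Up to logarithms, $H^{t_1}$ equals $M^p$.

Let $\chi$ be smooth, equal to 1 on $[0,1]^{t_1}$ and supported in $(-1,2)^{t_1}$. For $l\in\{0,\ldots,H-1\}^{t_1}$, let the variables $U_l$ be independent, each a sum of $L=\lceil\log^{3/2}n\rceil$ independent uniform variables on $[-1/2,1/2]$. Define
$$h(\mathbf u)=M^{-1}\sum_lU_l\,\chi(H\mathbf u-l).$$
Then $\|h\|_{C^{\gamma_1}}\lesssim LH^{\gamma_1}/M\to0$. For $k\ge t_1$, a *random phase* on $[0,1]^k$ is
$$\phi(\mathbf z)=\mathbf a^\top\mathbf z+h(z_1,\ldots,z_{t_1}),$$
where $\mathbf a$ is uniform on $[0,1]^k$ and independent of $h$.

**Lemma 6.** Let $\phi,\phi'$ be independent random phases, and put $\Xi_j=\int_{[0,1]^k}e^{2\pi\mathrm ij(\phi-\phi')}$. For large $n$, all $M<j\le2M$ and all $0\le\lambda\le H^{t_1}/\log^2n$,
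$$\mathbb E\big[|\Xi_j|^2e^{\lambda|\Xi_j|^2}\big]\le2M^{-k}.$$

*Proof.* Define
$$\Psi(\boldsymbol\omega)=\int_{[0,1]^k}e^{2\pi\mathrm i\boldsymbol\omega^\top\mathbf z}e^{2\pi\mathrm ij(h-h')}d\mathbf z,\qquad\Psi^*=\sup_{|\boldsymbol\omega|_\infty\le2M}|\Psi(\boldsymbol\omega)| .$$
Then $\Xi_j=\Psi\{j(\mathbf a-\mathbf a')\}$, so $|\Xi_j|\le\Psi^*$. The vector $j(\mathbf a-\mathbf a')$ has density at most $M^{-k}$, and $\int|\Psi|^2=1$ by Plancherel's identity. Thus
$$\mathbb E(|\Xi_j|^2\mid h,h')\le M^{-k}.$$
Since $\Psi^*$ depends only on $(h,h')$, it remains to show that $\mathbb E\exp\{\lambda(\Psi^*)^2\}\le2$.

At each $\mathbf z$, some $U_l$ enters $h$ with weight exactly $1/M$. Hence
$$|\mathbb Ee^{2\pi\mathrm ijh}|\le\Big|\frac{\sin(\pi j/M)}{\pi j/M}\Big|^L\le\pi^{-L},$$
and $\mathbb E\Psi(\boldsymbol\omega)$ is negligible, uniformly in $\boldsymbol\omega$.

Changing one of the $2H^{t_1}$ variables $U_l,U_l'$ changes $\Psi(\boldsymbol\omega)$ by at most $2(3/H)^{t_1}$. The bounded differences inequality, applied to the real and imaginary parts, gives
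$$P\{|\Psi(\boldsymbol\omega)-\mathbb E\Psi(\boldsymbol\omega)|>u\}\le4\exp(-cH^{t_1}u^2).$$
The function $\Psi$ has a bounded Lipschitz constant. A union bound over a grid of mesh $H^{-t_1}$, which has polynomially many points, yields
$$P\{H^{t_1}(\Psi^*)^2>C(\log n+u)\}\le e^{-u},\qquad u\ge0 .$$
Therefore $\mathbb E\exp\{H^{t_1}(\Psi^*)^2/\log^2n\}\to1$. ∎

### B.4 Proof of Theorem 2(ii)

Since $b>b_*$, there is $\iota>0$ such that, for large $n$,
$$n\epsilon^2\le n^{-\iota}\epsilon^{-s}.\tag{15}$$
We construct a prior $\Pi$, invariant under $f\mapsto-f$, on functions with $P_f\in\mathcal P$, $\int f=0$ and $\|f\|=\epsilon$. For independent draws $f,f'$ and $S=\langle f,f'\rangle$, it will satisfy
$$\mathbb E\{S\sinh(nS)\}\lesssim n\epsilon^4M^{-d}.\tag{16}$$

*Case 1: $t\ge p$, so that $2s=(p+t)/\gamma$.* Take independent random signs $\sigma_{\mathbf k}$ for $\mathbf k\in\{M+1,\ldots,2M\}^t$, and an independent random phase $\phi$ in $\mathbf z=(x_{t+1},\ldots,x_d)$. Put
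$$G_\sigma(\mathbf u)=\sqrt2\,\epsilon M^{-t/2}\sum_{\mathbf k}\sigma_{\mathbf k}\cos(2\pi\mathbf k^\top\mathbf u),\qquad f(\mathbf x)=G_\sigma(x_1,\ldots,x_{t-1},x_t+\phi(\mathbf z)).$$
Integrating first over $x_1,\ldots,x_t$ gives $\int f=0$, $\|f\|=\epsilon$ and
$$S=\epsilon^2M^{-t}\sum_{\mathbf k}\sigma_{\mathbf k}\sigma'_{\mathbf k}\operatorname{Re}\Xi_{k_t}.$$
Given the phases, $S$ is a weighted sum of independent signs, with variance
$$V\le\epsilon^4M^{-t}\cdot M^{-1}\sum_{j=M+1}^{2M}|\Xi_j|^2 .$$
Its even moments are at most those of $N(0,V)$. So the conditional mean of $S\sinh(nS)$ is at most $nVe^{n^2V/2}$.

Put $\lambda=n^2\epsilon^4M^{-t}/2$. Up to logarithms, $M^tH^{t_1}$ equals $\epsilon^{-2s}$, so (15) gives $\lambda\le H^{t_1}/\log^2n$. The function $u\mapsto ue^{\lambda u}$ is increasing and convex on $[0,\infty)$. Jensen's inequality and Lemma 6, with $k=d-t$, give
$$\mathbb E\{S\sinh(nS)\}\le n\epsilon^4M^{-t}\max_j\mathbb E\big[|\Xi_j|^2e^{\lambda|\Xi_j|^2}\big]\le2n\epsilon^4M^{-d}.$$

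It remains to ensure membership in $\mathcal P$. The function $G_\sigma$ is periodic, with Lipschitz constant $O(\epsilon M^{1+t/2})$. Hoeffding's inequality on a grid of polynomial size shows that $\|G_\sigma\|_\infty\le C\epsilon\sqrt{\log n}$ with probability at least $1/2$. On this event, Bernstein's inequality for trigonometric polynomials gives
$$\|G_\sigma\|_{C^\gamma}\lesssim M^\gamma\epsilon\sqrt{\log n}\to0 .$$
Hence $\log(1+f)\in\mathcal G$. Let $\Pi$ be the law of $f$ conditioned on this event, which is invariant under $\sigma\mapsto-\sigma$. Since $S\sinh(nS)\ge0$, conditioning costs at most a factor 4. This proves (16).

*Case 2: $t<p$, so that $s=p/\gamma$.* By Condition 2, we can split $x_2,\ldots,x_d$ into two groups with at least $t_1$ coordinates each. Let $\phi_1,\phi_2$ be random phases on the two groups. Let $\sigma$ be a random sign and $j$ be uniform on $\{M+1,\ldots,2M\}$, all independent. Put
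$$f=\sigma\sqrt2\,\epsilon\cos\{2\pi j(x_1+\phi_1+\phi_2)\}.$$
Then $\int f=0$ and $\|f\|=\epsilon$. Since $\epsilon M^\gamma\to0$, the function $\log(1+f)$ belongs to $\mathcal G$ and uses four nodes.

We have $S=0$ unless $j=j'$, which has probability $1/M$. In that event $|S|\le\epsilon^2|\Xi^{(1)}_j||\Xi^{(2)}_j|$, where the factors come from the two groups and are independent given $j$. Thus
$$S\sinh(nS)\le nS^2e^{n|S|}\le n\epsilon^4\prod_{i=1}^2|\Xi_j^{(i)}|^2\exp\{n\epsilon^2|\Xi_j^{(i)}|^2/2\}.$$
Up to logarithms, $H^{t_1}$ equals $\epsilon^{-s}$. By (15), Lemma 6 applies to each factor. The expectation is at most $4n\epsilon^4M^{-1}M^{-(d-1)}$, which proves (16).

*Conclusion.* Let $V_0$ be the integrated variance of $\hat\psi$ under $P_0$. By symmetry, $\int\tilde f\,d\Pi=0$. Hence (14), Cauchy–Schwarz and (13) give
$$\tfrac23\epsilon^2\le\mathbb E_0\Big\langle\hat\psi-\mathbb E_0\hat\psi,\ \int L_f\tilde f\,d\Pi\Big\rangle\le V_0^{1/2}\big[2\,\mathbb E\{S(1+\vartheta S)^n\}\big]^{1/2}.$$
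The law of $S$ is symmetric, so
$$\mathbb E\{S(1+\vartheta S)^n\}=\sum_{i\text{ odd}}\binom ni\vartheta^i\,\mathbb ES^{i+1}\le\mathbb E\{S\sinh(nS)\}.$$
By (16), $V_0\gtrsim M^d/n$, which is the stated bound. ∎

## Appendix C: The Frontier and Its Consequences

**Proof of Theorem 3.** Sufficiency follows from Theorem 1. In each case $v>0$ gives the required upper restriction on $b$. Also, $b>c_{\rm eff}\ge2\gamma_{\min}/(2\gamma_{\min}+d)$.

For necessity, an attaining sequence has $\mathrm{Bias}^2\le n^{-b'}$ for large $n$, for every $b'<b$. Apply Theorem 2 and let $b'\uparrow b$. Finally, $d\ge\gamma_*(2+s)$ is equivalent to $b_*d/(2\gamma_*)\ge1$, which gives the last assertion. ∎

**Proof of Corollary 1.** We have $1-b_\delta p/2=c_{\rm eff}-\delta$, and $b_\delta\le b_*$ is equivalent to $\delta\le\delta_*$. If $\delta>\delta_*$ and $\xi$ is small, then $(1-\xi)b_\delta>b_*$ and $(1-\xi)d/\gamma_*>p$. The first two claims now follow from Theorem 3.

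Next, $c_{\rm eff}(1-c_{\rm eff})/(2-c_{\rm eff})=p/\{(2+p)(1+p)\}$. This is at least $\delta_*$ exactly when $p-s\le1$. If $(\gamma,t)$ attains $p$, then $s\ge(p+t)/(2\gamma)$, so
$$p-s\le\frac{t(\gamma-1)}{2\gamma^2}\le\frac t8 .\qquad∎$$

**Proof of Theorem 4.** The ensemble has the same mean as its base learner $\hat\psi_r$. Given the data, its $B$ fits are independent, and their mean is a U-statistic of order $r$. The variance bound of Hoeffding (1948) gives
$$\mathrm{Var}(\hat\psi_B)\le(r/n+1/B)\,\mathrm{Var}(\hat\psi_r)\le(2r/n)\,\mathrm{Var}(\hat\psi_r).$$

For the upper bound, use Algorithm 1 at sample size $r$, with $b=\min\{c_{\rm eff}/\alpha,\ b_*,\ 2/p-\eta\}$ for a small $\eta>0$. Theorem 1(i) gives risk
$$\tilde O(r^{-b}+r^{bp/2}/n)=\tilde O(r^{-b}+n^{-c_{\rm eff}}).$$
Let $\eta\downarrow0$.

For the lower bound, fix $b>b_*\wedge(2/p)$. If a base learner had $\mathrm{Bias}^2\le r^{-b}$, Theorem 2 would bound its variance below by a positive power of $r$. This follows from part (i) when $b>2/p$. When $b>b_*$, it follows from part (ii) and $d\ge\gamma_*(2+s)$. But the variance is at most $F^2$. So for large $r$, every ensemble has maximal risk at least $r^{-b}$. Let $b\downarrow b_*\wedge(2/p)$.

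Finally, Theorem 2(i) with $b=c_{\rm eff}$ shows that every estimator based on $n$ observations has maximal risk at least of order $n^{-c_{\rm eff}}$. ∎
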